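\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\sym}{\mathsf{sym}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\bA{\mathbf{A}}\def\bC{\mathbf{C}}\def\bE{\mathbf{E}}\def\bF{\mathbf{F}}
\def\bH{\mathbf{H}}\def\bI{\mathbf{I}}\def\bN{\mathbf{N}}\def\bO{\mathbf{O}}
\def\bP{\mathbf{P}}\def\bU{\mathbf{U}}\def\bW{\mathbf{W}}\def\bZ{\mathbf{Z}}
\def\bG{\mathbf{\Gamma}}\def\bOm{\mathbf{\Omega}}\def\bx{\mathbf{x}}
\def\mW{\mathcal{W}}
\def\epsilon{\varepsilon}

\title{Rating Systems that Compete with the Best Ranking}
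\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In practice, the outcomes of matches are predicted by rating systems such as Elo. Each team carries a short rating, and a match reads and changes only the ratings of its two teams. In theory, one can predict almost as well as the best ranking in hindsight, but the known algorithms maintain a semidefinite program over all $n$ teams. In this paper we show that a rating system can give a guarantee of the same kind. For all constants $\epsilon,\delta>0$, ratings of polylogarithmically many bits, updated in polylogarithmic worst-case time, achieve regret $\epsilon T+O(n^{1+\delta})$ against the best ranking on any adaptively chosen sequence of $T$ matches. The second term drops to $\tilde O(n)$ when the pairings are i.i.d., and the guarantee extends to rankings that change over time. These results follow from a general theorem on online prediction against matrices of bounded max-norm. We also give a deterministic rating system with regret $\tilde O(\sqrt{\beta\tau T})$ for every $(\beta,\tau)$-decomposable class. It takes $\tilde O(n)$ time per round, compared with $\tilde O(n^3)$ for the algorithm of Hazan, Kale and Shalev-Shwartz. Finally, we determine the memory--regret tradeoff of online gambling and online max-cut against adaptive adversaries, up to logarithmic factors.
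\end{abstract}

\section{Introduction}

In online gambling, a learner is shown two of $n$ teams on each round and predicts which one will win. Its regret is the number of mistakes it makes beyond those of the best ranking of the teams. Finding that ranking is NP-hard. Nevertheless, \citet{HKS} gave a polynomial-time learner with regret $\tilde O(\sqrt{nT})$, answering a question of \citet{Jake} and \citet{KNS}. Their method applies to any class of $(\beta,\tau)$-decomposable matrices, and so also to online max-cut and to collaborative filtering. It maintains a positive semidefinite matrix indexed by all the teams and takes $\tilde O(n^3)$ time per round.

The methods actually used to predict matches are very different. In the Elo system every team carries one number. A prediction depends on the numbers of the two teams that play, and only these two are updated. Stochastic gradient descent for matrix factorization has the same form, with a short vector for each user and item. We call any such method a \emph{rating system}.

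The known guarantees for Elo concern the Bradley--Terry model. Either the data are generated by it \citep{OZ}, or regret is measured against it in logistic loss \citep{TWJ}. This does not give low regret against rankings. Suppose that in a round robin $A$ beats each of $B$ and $C$ with probability $0.6$, while $B$ beats $C$ with probability $0.99$. The best Bradley--Terry fit orders teams by total win rate, so it favors $B$ over $A$.

We ask whether some rating system with short ratings competes with the best ranking on \emph{every} sequence of matches. Such a system cannot store the history, compute an eigenvector, or pass information except along matches in the order they are played. We show that it exists, and obtain the following results.

\begin{enumerate}
\item \textbf{Polylogarithmic ratings.} For online gambling and online max-cut, ratings of polylogarithmic size reach any constant average regret after $O(n^{1+\delta})$ rounds, against an adaptive adversary. Every learner, local or not, needs $\Omega(n)$ rounds. If the pairings are i.i.d.\ from an arbitrary distribution and only the outcomes are adversarial, the same system needs $\tilde O(n)$ rounds.

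\item \textbf{Changing rankings.} Against a ranking in which single teams change position $K$ times in total, the regret is $\epsilon T+O((n+K)^{1+\delta})$.

\item \textbf{Near-optimal regret, deterministically.} Ratings of size $\tilde O(n)$ give regret $\tilde O(\sqrt{\beta\tau T})$ for every $(\beta,\tau)$-decomposable class, in $\tilde O(n)$ time per round.
\end{enumerate}
We also prove a lower bound. Average regret $\epsilon$ requires ratings of $\Omega(1/\epsilon^2)$ bits, up to a limit of $\Omega(n)$. So the size in the third result is optimal up to logarithmic factors.

Later work on the problems of \citet{HKS} removed a logarithmic factor from the regret by using the log-determinant regularizer \citep{Christiano,ACLR,MHT}. These algorithms still optimize over a semidefinite body on every round. Sketches of matrix multiplicative weights \citep{AK,AL,CDST} avoid eigendecompositions, but on every round they multiply vectors by the whole cumulative loss matrix. We know of no earlier algorithm for online gambling that spends $o(n)$ time per round and has nontrivial regret after a nearly linear number of rounds.

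The closest result to ours is for online PCA. There Oja's rule with a random step size has near-optimal regret with linear memory \citep{PCA26}, although a fixed step size can fail \citep{Oja26}. That guarantee is for linear losses fixed in advance, and it does not keep individual predictions in a bounded range. In our setting the updates depend on the learner's own random choices, through the adversary and through the clipping of predictions. Handling this dependence locally is the main difficulty.

Our ratings are random projections of signed counts of time-ordered walks. The analysis has three steps. First, walks of logarithmic length that respect the order of the matches control the top eigenvalue of the cumulative feedback matrix. Second, a random projection of these counts remains accurate under adaptive updates as long as the new matches form a graph of small spectral norm. Third, any schedule can be split, using only counters held by the teams, into pieces in which this condition holds.

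Several ingredients are borrowed. Complex interpolation was used to compare ordered products with sums by \citet{SBT} and \citet{GLSS}. Keeping independent sketches and revealing them one at a time is the sketch switching of \citet{BJWY}. The clipping rule follows \citet{CO}. Deriving matrix predictions from a potential function is in the spirit of \citet{FRS}. The splitting by time scale resembles the depth reduction of \citet{Valiant}.

\section{Problem statements and main results}\label{sec:main}

We first recall the definitions of \citet{HKS}. For an $m\times n$ matrix $\bW$, let $\sym(\bW)=\bW$ if $\bW$ is symmetric, and $\sym(\bW)=\left[\begin{smallmatrix}0&\bW\\ \bW^\top&0\end{smallmatrix}\right]$ otherwise.

\begin{Def}[$(\beta,\tau)$-decomposability]
A matrix $\bW$ is $(\beta,\tau)$-decomposable if $\sym(\bW)=\bP-\bN$ for positive semidefinite $\bP,\bN$ whose diagonal entries are at most $\beta$ and which satisfy $\Tr(\bP)+\Tr(\bN)\le\tau$. A class is $(\beta,\tau)$-decomposable if all its members are.
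\end{Def}

We call the $p:=m+n$ rows and columns \emph{agents}. Throughout, $\beta\ge1$, $\tau>0$, $T\ge2$, and $L:=\log_2(10T)$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix.

\begin{center}
\fbox{\begin{minipage}{0.88\linewidth}
\centerline{\textbf{\texttt{Online Matrix Prediction}}}\smallskip
\textbf{input:} a closed interval $J\subseteq[-1,1]$ and a $(\beta,\tau)$-decomposable class $\mW\subseteq J^{m\times n}$\\
\textbf{for} $t=1,\ldots,T$\\
\hspace*{1.5em}the adversary names a row $i_t$ and a column $j_t$\\
\hspace*{1.5em}the learner announces $\hat y_t\in J$\\
\hspace*{1.5em}the adversary reveals a convex $G$-Lipschitz loss $\ell_t:J\to\reals$
\end{minipage}}
\end{center}
The regret is $\sum_t\ell_t(\hat y_t)-\inf_{\bW\in\mW}\sum_t\ell_t(W(i_t,j_t))$. The adversary is adaptive. It sees each prediction as soon as it is made, but it does not see the learner's internal state.

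\begin{Def}[Rating system]
A rating system is a learner whose state consists of one record, called a rating, for each agent. On round $t$ it may use $t$, fresh random bits, and the ratings of row $i_t$ and column $j_t$. After seeing $\ell_t$ it may change only these two ratings. Its size is the largest number of real numbers in a rating.
\end{Def}

Our main theorem uses only the parameter $\beta$, which for non-symmetric matrices can be taken to be half the max-norm \citep{HKS}.

\begin{Thm}\label{thm:main}
Let $\epsilon\in(0,1]$, $\delta\in(0,\frac14]$ and $\lambda=\beta L^3/\epsilon$. There is a randomized rating system for Online Matrix Prediction whose size and worst-case time per round are $\lambda^{O(1/\delta)}$, and which has the following guarantees.
\begin{enumerate}
\item Against every adaptive adversary, with probability at least $1-1/T$,
\[\Regret\le G\bigl(\epsilon T+O(\lambda^2\,p\,T^\delta)\bigr).\]
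\item If each pair $(i_t,j_t)$ is drawn independently of the past from a fixed unknown distribution, and the losses are chosen adaptively, then
\[\E[\Regret]\le G\bigl(\epsilon T+\lambda^{O(1/\delta)}p\bigr).\]
\end{enumerate}
\end{Thm}

With longer ratings no randomness is needed, and the regret grows as $\sqrt T$.

\begin{Thm}\label{thm:det}
There is a deterministic rating system for Online Matrix Prediction whose size and worst-case time per round are $O(pL)$, and which satisfies
\[\Regret\le G\bigl(1+120L\sqrt{\beta\tau T}\bigr).\]
\end{Thm}

\subsection{Online gambling and online max-cut}

In online gambling, $J=[0,1]$. The comparison class has one matrix for each ranking, with $W(i,j)=1$ if $i$ is ranked no lower than $j$ and $W(i,j)=0$ otherwise. The loss is $|\hat y_t-y_t|$ for an outcome $y_t\in\{0,1\}$. In online max-cut, $J=[-1,1]$, the class consists of the matrices $-\bx\bx^\top$ with $\bx\in\{\pm1\}^n$, and the loss is $\frac12|\hat y_t-y_t|$ for $y_t\in\{\pm1\}$. In both problems a team, or node, holds the ratings of its row and its column.

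\citet{HKS} proved that these classes are $(O(\log n),O(n\log n))$-decomposable and $(1,n)$-decomposable, respectively. For these losses each stored number takes $O(L^2)$ bits, with no rounding (Section~\ref{sec:impl}). Theorem~\ref{thm:main} then gives the following.

\begin{Cor}\label{cor:gambling}
Fix $\epsilon,\delta\in(0,1]$. Online gambling and online max-cut have rating systems with $(\log nT)^{O(1)}$ bits per team and $(\log nT)^{O(1)}$ time per round whose regret is at most $\epsilon T+O(n^{1+\delta})$ with probability $1-1/T$. For i.i.d.\ pairings the expected regret is at most $\epsilon T+n(\log nT)^{O(1)}$.
\end{Cor}

The ranking need not be fixed. A \emph{move} takes one team out of a ranking and reinserts it at any position.

\begin{Thm}\label{thm:drift}
Fix $\epsilon,\delta\in(0,1]$. Online gambling has a rating system with $(\log nT)^{O(1)}$ bits per team and time per round for which the following holds with probability $1-1/T$. For every $K$, the regret against every sequence of rankings with $K$ moves in total is at most $\epsilon T+O((n+K)^{1+\delta})$.
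\end{Thm}

The next lower bound applies to all learners, whether or not they are rating systems.

\begin{Thm}\label{thm:lb}
Let $n\le S\le n^2/64$. Consider a randomized learner for online gambling or online max-cut that knows $t$ and carries at most $S$ bits from one round to the next. Some adaptive adversary forces expected regret at least $\frac{T}{240}\sqrt{n/S}$. For $T\ge n$, the optimal regret with $S$ bits is
\[\tilde\Theta\bigl(\sqrt{nT}+T\sqrt{n/S}\bigr).\]
\end{Thm}

Thus $s\le n/64$ bits per team force regret $\Omega(T/\sqrt s)$. A polynomial dependence of the size on $1/\epsilon$ is therefore necessary. Taking $T=n^3$ shows that the regret of Theorem~\ref{thm:det} requires $\Omega(n)$ bits per team.

\subsection{Collaborative filtering with bounded trace norm}

Let $m\le n$. The matrices in $[-1,1]^{m\times n}$ of trace norm at most $\tau$ are $(\sqrt{m+n},2\tau)$-decomposable \citep{HKS}. Here $\beta$ is large, so Theorem~\ref{thm:det} is the relevant result.

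\begin{Cor}
For $\tau\ge1$, online collaborative filtering has a deterministic rating system with regret $O(G\sqrt{\tau\sqrt n\,T}\log T)$ and $O(n\log T)$ time per round.
\end{Cor}

\section{The Algorithm}\label{sec:alg}

We first solve a prediction game on a graph of bounded degree whose edges arrive in batches of small spectral norm. We then reduce Online Matrix Prediction to a collection of such games.

\subsection{The $(d,\eta,b)$-game}

Let $12\eta^2d\le1$. A $(d,\eta,b)$-game has at most $T$ rounds. Round $t$ presents an edge between distinct \emph{vertices} $v_t,w_t$. The learner predicts $\hat y_t\in J$ and receives a loss $\ell_t$ as before. Each vertex lies on at most $d$ edges, counted with multiplicity. For the analysis, number the vertices $1,\ldots,2T$ in order of first appearance, leaving some numbers unused, and let
\[\bE_t=e_{v_t}e_{w_t}^\top+e_{w_t}e_{v_t}^\top .\]
The rounds form $b$ consecutive, possibly empty, \emph{batches}, and the learner knows the current batch. The adjacency matrix $\bA=\sum_t\bE_t$ of each single batch must satisfy
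\begin{equation}\label{eq:batch}
\eta\|\bA\|\le\tfrac12 .
\end{equation}

Let $R=O(L)$ be the smallest positive integer with $2^R\ge100RT^2$. Let $D=O(b^2L)$ be the dimension fixed in Lemma~\ref{lem:sketch}. Each vertex $v$ stores its degree and $b$ \emph{sketches}. A sketch is a list $f_0(v),\ldots,f_R(v)$ of row vectors in $\reals^D$. When $v$ is created, $f_0(v)$ is drawn uniformly from $\{\pm1/\sqrt D\}^D$, independently for each sketch, and the other vectors are zero.

\begin{algorithm}[H]
\caption{One round of the game, on edge $\{v,w\}$ in batch $s$}\label{alg:game}
\begin{algorithmic}[1]
\STATE Increment the degrees of $v$ and $w$. Write $\omega(u)=2-\deg(u)/d$.
\STATE Using sketch $s$ only, compute
\[B_t=2\eta\sum_{r=1}^R\Bigl(\omega(v)\ip{f_r(v)}{f_{r-1}(w)}+\omega(w)\ip{f_r(w)}{f_{r-1}(v)}\Bigr).\]
\STATE Set $q_t=(1+1/b)^{-s}B_t/(4T)$. Predict the point $\hat y_t$ of $J$ nearest to $q_t$.
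\STATE Take a subderivative $g_t\in[-G,G]$ of $\ell_t$ at $\hat y_t$. Set $\sigma_t=0$ if $g_t(q_t-\hat y_t)<0$, and $\sigma_t=-g_t/G$ otherwise.
\STATE In every sketch replace $f$ by $f'$, where $f'_0=f_0$ and, for $r=1,\ldots,R$,
\begin{align*}
f'_r(v)&=f_r(v)+\tfrac{\eta\sigma_t}{2}\bigl(f_{r-1}(w)+f'_{r-1}(w)\bigr),\\
f'_r(w)&=f_r(w)+\tfrac{\eta\sigma_t}{2}\bigl(f_{r-1}(v)+f'_{r-1}(v)\bigr).
\end{align*}
\end{algorithmic}
\end{algorithm}

The analysis refers to the \emph{exact lists}. These start from $f_0(v)=e_v^\top\in\reals^{2T}$ and receive the same updates, with the same $\sigma_t$. Let $\bF_r$ be the matrix whose rows are the exact vectors $f_r(v)$. Step 5 says that $\bF_0,\ldots,\bF_R$ are the first coefficients of the formal power series $\bF(z)=\bC_t(z)\cdots\bC_1(z)$, where
\begin{equation}\label{eq:cayley}
\bC_t(z)=\bigl(\bI-\tfrac{z\eta\sigma_t}{2}\bE_t\bigr)^{-1}\bigl(\bI+\tfrac{z\eta\sigma_t}{2}\bE_t\bigr)=\bI+\sum_{r\ge1}2^{1-r}(z\eta\sigma_t\bE_t)^r .
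\end{equation}
So $\bF_r$ is a weighted count of the time-ordered walks of length $r$. Since $\bC_t(-z)^\top\bC_t(z)=\bI$, we have
\begin{equation}\label{eq:unitary}
\bF_0=\bI,\qquad \bF_1=\eta\sum_t\sigma_t\bE_t,\qquad \bF(-z)^\top\bF(z)=\bI .
\end{equation}
By linearity, sketch $s$ consists of the rows of $\bF_r\bG_s$, where $\bG_s$ is the $2T\times D$ matrix of its initial vectors. We may regard $\bG_1,\ldots,\bG_b$ as drawn in advance.

The \emph{exact version} of Algorithm~\ref{alg:game} takes $b=1$ and uses the exact lists in place of a sketch. It will not need condition (\ref{eq:batch}).

The first lemma linearizes the loss. It also shows that the gain $\sigma_tq_t$ is bounded, however large $q_t$ is.

\begin{Lem}\label{lem:clip}
For every $y\in J$ we have $\ell_t(\hat y_t)-\ell_t(y)\le G\sigma_t(y-q_t)$. Moreover, $\sigma_tq_t\le1$.
\end{Lem}
\begin{proof}
By convexity, $\ell_t(\hat y_t)-\ell_t(y)\le g_t(\hat y_t-y)$. If $g_t(q_t-\hat y_t)\ge0$, this is at most $g_t(q_t-y)=G\sigma_t(y-q_t)$. Otherwise $q_t\notin J$, and $\hat y_t-y$ is zero or has the sign of $q_t-\hat y_t$. Then $g_t(\hat y_t-y)\le0$, which is the claim since $\sigma_t=0$.

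The second claim is clear if $|q_t|\le1$. If $|q_t|>1$, then $q_t-\hat y_t$ has the sign of $q_t$, and step 4 gives $\sigma_tq_t\le0$.
\end{proof}

Define the potential of the exact lists by
\[\Psi=\sum_{v=1}^{2T}\omega(v)\sum_{r=0}^R\|f_r(v)\|^2,\]
and let $\Psi^{(s)}$ be the same expression for sketch $s$. The weights lie in $[1,2]$, and initially $\Psi=4T$.

\begin{Lem}\label{lem:pot}
In round $t$ of batch $s$, the potential $\Psi^{(s)}$ increases by at most $\sigma_tB_t$. In the exact version the same holds for $\Psi$.
\end{Lem}
\begin{proof}
Stack the lists of $v$ and $w$ into one vector $\phi$. Let $\bZ$ be the shift $(f_0,\ldots,f_R)\mapsto(0,f_0,\ldots,f_{R-1})$. Let $\bH$ exchange the two lists, apply $\bZ$ to each, and multiply by $\eta\sigma_t$. Then $\|\bH\|\le\eta\le1$. The update adds $\Delta=\sum_{r\ge1}2^{1-r}\bH^r\phi$ to $\phi$, so
\[\|\Delta\|\le2\eta\|\phi\|\qquad\text{and}\qquad\|\Delta-\bH\phi\|\le\eta^2\|\phi\|.\]
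Let $\bOm$ multiply each list by its weight after step 1. Then $\|\bOm\|\le2$ and $2\ip{\bOm\phi}{\bH\phi}=\sigma_tB_t$. Step 1 lowers the potential by $\|\phi\|^2/d$. Step 5 raises it by
\[2\ip{\bOm\phi}{\Delta}+\ip{\Delta}{\bOm\Delta}\le\sigma_tB_t+4\eta^2\|\phi\|^2+8\eta^2\|\phi\|^2 .\]
The lemma follows from $12\eta^2\le1/d$.
\end{proof}

During batch $s$, both the edges and the values $\sigma_t$ may depend on sketch $s$. The next lemma shows that this dependence cannot hide growth of the exact potential.

\begin{Lem}\label{lem:sketch}
For a suitable $D=O(b^2L)$, each batch satisfies
\begin{equation}\label{eq:step}
\Psi_{\mathrm{end}}\le(1+1/b)\,\Psi_{\mathrm{start}}+\sum_{t\text{ in the batch}}\sigma_tB_t
\end{equation}
with probability at least $1-1/(LT)^2$. In the exact version (\ref{eq:step}) always holds.
\end{Lem}
\begin{proof}
The claim for the exact version follows from Lemma~\ref{lem:pot}. Consider batch $s$ of the sketched version. No earlier prediction used $\bG_s$. Hence the $2T(R+1)$ exact vectors $f_r(v)$ at the start of the batch are independent of $\bG_s$. Condition on them.

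For a fixed vector $f$ and $\gamma\in(0,1)$, \citet{Achlioptas} shows that
\[\Pr\Bigl[\bigl|\|f\bG_s\|^2-\|f\|^2\bigr|>\gamma\|f\|^2\Bigr]\le2e^{-D\gamma^2/12}.\]
Take $\gamma=1/(9b)$. Normalize the nonzero exact vectors and apply this bound to all their pairwise sums and differences. By a union bound and polarization, $D=O(b^2L)$ ensures that, with the stated probability,
\begin{equation}\label{eq:jl}
\bigl|\ip{f\bG_s}{f'\bG_s}-\ip{f}{f'}\bigr|\le\gamma\|f\|\,\|f'\|
\end{equation}
for all pairs $f,f'$ of these exact vectors. We show that (\ref{eq:jl}) implies (\ref{eq:step}) for \emph{every} possible continuation of the batch.

The exact vectors at the end of the batch are linear combinations of those at the start. Let $\bU$ be the matrix of coefficients, with rows and columns indexed by pairs $(v,r)$, and let $|\bU|$ be its entrywise absolute value. The same $\bU$ acts on the sketch. By (\ref{eq:cayley}), the coefficient of $z^r$ in the product of the $\bC_t(z)$ over the batch is a combination of the matrices $\bE_{t_r}\cdots\bE_{t_1}$ with $t_1\le\cdots\le t_r$. Each appears with a coefficient of magnitude at most $\eta^r$. So this coefficient is entrywise at most $(\eta\bA)^r$ in magnitude. It follows that, entrywise,
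\[|\bU|\le\sum_{r=0}^R(\eta\bA)^r\otimes\bZ^r ,\]
where $\bZ$ is now the shift matrix of order $R+1$. By (\ref{eq:batch}), $\bigl\||\bU|\bigr\|\le2$.

Let $\nu$ be the vector of the norms $\|f_r(v)\|$ at the start, so that $\|\nu\|^2\le\Psi_{\mathrm{start}}$. By (\ref{eq:jl}), the squared norms of the final exact and sketched vectors with index $(v,r)$ differ by at most $\gamma\,(|\bU|\nu)_{v,r}^2$. Summing with weights at most $2$ gives
\[\Psi_{\mathrm{end}}\le\Psi^{(s)}_{\mathrm{end}}+2\gamma\bigl\||\bU|\nu\bigr\|^2\le\Psi^{(s)}_{\mathrm{end}}+8\gamma\Psi_{\mathrm{start}} .\]
Also $\Psi^{(s)}_{\mathrm{start}}\le(1+\gamma)\Psi_{\mathrm{start}}$ by (\ref{eq:jl}). Combining these two bounds with Lemma~\ref{lem:pot} gives (\ref{eq:step}).
\end{proof}

The last ingredient passes from time-ordered walks to the spectrum. A polynomial bound on the first $R$ coefficients of $\bF(z)$ forces a logarithmic bound on $\bF_1$.

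\begin{Lem}\label{lem:interp}
Let $\bF(z)=\sum_r\bF_rz^r$ be a formal series of real square matrices with $\bF_0=\bI$ and $\bF(-z)^\top\bF(z)=\bI$. Suppose that $\|\bF_r\|\le\Theta$ for $0\le r\le R$, where $R\ge1$ and $2^R\ge4R\Theta^2$. Then $\bx^\top\bF_1\bx\le4\ln(2\Theta)$ for every real unit vector $\bx$.
\end{Lem}
\begin{proof}
Let $\bP(z)=\sum_{r\le R}\bF_rz^r$. The polynomial $\bP(-z)^\top\bP(z)-\bI$ has no terms of degree at most $R$, and each of its other coefficients has norm at most $R\Theta^2$. For real $u$, the conjugate transpose of $\bP(\mathrm iu)$ is $\bP(-\mathrm iu)^\top$. So for $|u|\le\frac12$,
\[\|\bP(\mathrm iu)\|^2\le1+2R\Theta^2|u|^{R+1}\le1+u^2\le e^{u^2}.\]
Also $\|\bP(z)\|\le2\Theta$ for $|z|\le\frac12$.

Set $\Lambda=4\ln(2\Theta)$, which exceeds $1$ because $\Theta\ge1$. Consider the entire function
\[\psi(z)=\bx^\top\bP(z)\bx\cdot e^{-\Lambda(z-z^2)}\]
on the half-disc $|z|\le\frac12$, $\mathrm{Re}\,z\ge0$. On the diameter $z=\mathrm iu$ we have $\mathrm{Re}(z-z^2)=u^2$, so $|\psi|\le1$. On the arc, writing $a=\mathrm{Re}\,z\in[0,\frac12]$, we have $\mathrm{Re}(z-z^2)=a-2a^2+\frac14\ge\frac14$. So $|\psi|\le2\Theta e^{-\Lambda/4}=1$ there as well.

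By the maximum principle, $\psi\le1$ on the real segment $[0,\frac12]$. Since $\psi(0)=1$, we get $0\ge\psi'(0)=\bx^\top\bF_1\bx-\Lambda$.
\end{proof}

We can now bound the regret in the game.

\begin{Thm}\label{thm:game}
Suppose that (\ref{eq:step}) holds in every batch. Assign a vector $\bx_v$ to each vertex that appears, in any way such that $\ip{\bx_{v_t}}{\bx_{w_t}}\in J$ for all $t$. Then
\[\sum_t\Bigl(\ell_t(\hat y_t)-\ell_t\bigl(\ip{\bx_{v_t}}{\bx_{w_t}}\bigr)\Bigr)\le G\Bigl(1+\frac{2L}{\eta}\sum_v\|\bx_v\|^2\Bigr).\]
\end{Thm}
\begin{proof}
Multiply (\ref{eq:step}) for batch $s$ by $(1+1/b)^{-s}$ and sum over $s$. By the definition of $q_t$, the final potential satisfies
\[0\le(1+1/b)^{-b}\,\Psi\le4T\Bigl(1+\sum_t\sigma_tq_t\Bigr).\]
This has two consequences. First, $\sum_t\sigma_tq_t\ge-1$. Second, $\sigma_tq_t\le1$ by Lemma~\ref{lem:clip}, so $\Psi\le4eT(1+T)\le25T^2$. Hence $\|\bF_r\|\le5T$ for all $r\le R$.

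By (\ref{eq:unitary}) and Lemma~\ref{lem:interp} with $\Theta=5T$, we obtain $\sum_t\sigma_t\bE_t\preceq(4L/\eta)\bI$. Applying this to each coordinate of the vectors $\bx_v$ gives
\[2\sum_t\sigma_t\ip{\bx_{v_t}}{\bx_{w_t}}\le\frac{4L}{\eta}\sum_v\|\bx_v\|^2 .\]
Summing the first inequality of Lemma~\ref{lem:clip} over $t$ completes the proof.
\end{proof}

\subsection{A rating system for Online Matrix Prediction}

We use decomposability only through the following factorization. Write $\bP$ and $\bN$ as Gram matrices. Give each agent the concatenation of its two Gram vectors, negating the second one if the agent is a column. This yields a vector $\bx_a$ for each agent $a$, with
\begin{equation}\label{eq:factor}
W(i,j)=\ip{\bx_{\text{row }i}}{\bx_{\text{column }j}},\qquad\|\bx_a\|^2\le2\beta,\qquad\sum_a\|\bx_a\|^2\le2\tau .
\end{equation}

A general schedule does not satisfy (\ref{eq:batch}), because an agent may play all its matches in one short burst. We therefore look for a time scale at which the matches of one of the two agents are spread out.

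Let $M$ be the smallest power of $4$ with $\sqrt M\ge112\lambda$, and set
\[b=\lceil(2M)^{1/\delta}\rceil,\qquad h=\lceil\log_bT\rceil .\]
Then $M=O(\lambda^2)$, $b\ge M^4$, and $(2M)^h\le2MT^\delta$. For $k=0,\ldots,h$, cut time into consecutive \emph{level-$k$ blocks} of $b^k$ rounds. There is a single level-$h$ block. On round $t$, let $c_k(a)$ be the number of appearances of agent $a$ so far in the current level-$k$ block, including round $t$.

\begin{algorithm}[H]
\caption{One round of the rating system, on row $i$ and column $j$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Update the counters. Let $\mu_k=\min\{c_k(\text{row }i),c_k(\text{column }j)\}$ for $k=0,\ldots,h$.
\STATE If $\mu_k<2M\mu_{k-1}$ for all $k\in[h]$, call the round \emph{irregular}, predict any point of $J$, and end the round.
\STATE Let $k$ be the smallest level with $\mu_k\ge2M\mu_{k-1}$. Let $d$ be the smallest power of $2$ with $d\ge M\mu_{k-1}$. The \emph{type} of the round is $(k,d)$.
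\STATE Each agent stores at most one vertex of each type. Each of the two agents creates a new vertex of type $(k,d)$, unless it has one of degree less than $d$ that was created in the current level-$k$ block.
\STATE Run Algorithm~\ref{alg:game} on these two vertices with $\eta=\sqrt M/(4d)$. The batch number $s$ is the position of the current level-$(k-1)$ block within the level-$k$ block.
\end{algorithmic}
\end{algorithm}

Since $h\le L$ and $d\le T$, there are at most $L^2$ types. The next two lemmas are proved in Section~\ref{sec:schedule}.

\begin{Lem}\label{lem:schedule}
For every sequence of pairs:
\begin{enumerate}
\item The rounds of type $(k,d)$ within one level-$k$ block form a $(d,\eta,b)$-game.
\item At most $4T/d$ vertices of type $(k,d)$ are created in total.
\item At most $p(2M)^h$ rounds are irregular.
\end{enumerate}
\end{Lem}

\begin{Lem}\label{lem:iid}
If the pairs are i.i.d., the expected number of irregular rounds is at most $16T/\sqrt M+p\,b^{3/2}$.
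\end{Lem}

\subsubsection{Proof of Theorem~\ref{thm:main}}

Each type has at most $T$ batches within the horizon. These are fixed time intervals, and the sketch belonging to a batch affects no prediction, in any game, before that interval begins. By Lemma~\ref{lem:sketch} and a union bound, (\ref{eq:step}) holds in all batches of all games with probability at least $1-1/T$. Assume that it does.

Fix $\bW\in\mW$ and give each vertex the vector of its agent from (\ref{eq:factor}). By Theorem~\ref{thm:game}, a nonempty game with $V$ vertices contributes regret at most
\[G\Bigl(1+\frac{4\beta LV}{\eta}\Bigr)\le\frac{5G\beta LV}{\eta}=\frac{20G\beta L\,dV}{\sqrt M}.\]
By Lemma~\ref{lem:schedule}, the values $dV$ sum to at most $4T$ over the games of one type. An irregular round contributes at most $2G$. Therefore
\begin{equation}\label{eq:total}
\Regret\le\frac{80G\beta L^3T}{\sqrt M}+2G\cdot\#\{\text{irregular rounds}\}.
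\end{equation}
The first term is at most $\frac{80}{112}G\epsilon T$. The second is at most $4GMpT^\delta$ by Lemma~\ref{lem:schedule}. This proves part 1.

For part 2, Lemma~\ref{lem:iid} bounds the expectation of the second term by $\frac{32}{112}G\epsilon T+2Gp\,b^{3/2}$. The failure event adds at most $2G$ to the expected regret.

A rating holds $O(L)$ counters and at most $L^2$ vertices. Each vertex has $O(bRD)=O(b^3L^2)$ numbers. A round updates two vertices, in time linear in their size. So both size and time are $\lambda^{O(1/\delta)}$. \qed

\subsubsection{Proof of Theorem~\ref{thm:det}}

The bound on the diagonals lets us assume $\tau\le2p\beta$. If $\beta T<\tau$, every learner has regret at most $2GT\le2G\sqrt{\beta\tau T}$. So assume $\beta T\ge\tau$, and let $d=\lceil\beta T/\tau\rceil\le2\beta T/\tau$. Let $\eta$ be the largest integer power of $2$ with $12\eta^2d\le1$. Then $1/\eta\le7\sqrt d$.

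Run the exact version of Algorithm~\ref{alg:game} as a single game, in which an agent replaces its vertex after every $d$ appearances. There are at most $2T/d\le2\tau/\beta$ replacements. By (\ref{eq:factor}),
\[\sum_v\|\bx_v\|^2\le2\tau+2\beta\cdot\frac{2\tau}{\beta}=6\tau .\]
Theorem~\ref{thm:game} bounds the regret by $G(1+84L\tau\sqrt d)\le G(1+120L\sqrt{\beta\tau T})$.

At most $p+2\tau/\beta\le5p$ vertices are created, so each exact vector has at most $5p$ nonzero coordinates. Name each coordinate by its agent and the number of vertices that agent has created, and store vectors as sorted sparse lists. No global numbering is then needed, and size and time are $O(pR)=O(pL)$. \qed

\subsubsection{Proofs of Corollary~\ref{cor:gambling} and Theorem~\ref{thm:drift}}

For the corollary, apply Theorem~\ref{thm:main} with parameters $\epsilon/2$ and $\delta/8$. Then $\lambda^2=O(T^{\delta/8}\log^2n)$, so the additive term in part 1 is $O(nT^{\delta/4}\log^2n)$. By Young's inequality this is at most
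\[\tfrac{\epsilon}{2}T+O\bigl((n\log^2n)^{1/(1-\delta/4)}\bigr)\le\tfrac{\epsilon}{2}T+O(n^{1+\delta}).\]
The claim for i.i.d.\ pairings is part 2.

For Theorem~\ref{thm:drift}, run the same system with $\beta=O(\log(n+T))$, large enough for rankings of $n+T$ teams. We may assume $K\le T$, since otherwise the bound is trivial. Start with one \emph{slot} per team, ordered by the initial ranking. When a team moves, give it a new slot placed between the current slots of its new neighbors. This defines one order on $n+K$ slots, which at all times induces the current ranking. Factor the matrix of that order as in (\ref{eq:factor}). Give each vertex the row or column vector of the slot its team held when the vertex was created.

All resulting inner products on edges lie in $\{0,1\}$, so (\ref{eq:total}) holds against this comparator. It differs from the changing ranking only on rounds that use a vertex whose team has moved since the vertex was created. By the minimality of $k$ in Algorithm~\ref{alg:main}, a type $(k,d)$ that occurs has $d\le(2M)^k$. The vertices that a team holds at the time of a move therefore take part in at most
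\[2\sum_{k=1}^h2(2M)^k\le8(2M)^h\]
rounds. So the bound in part 1 of Theorem~\ref{thm:main} holds with $n+K$ in place of $p$. Young's inequality finishes the proof as before. \qed

\section{Schedule Proofs}\label{sec:schedule}

Both lemmas concern only the sequence of pairs.

\subsection{Proof of Lemma~\ref{lem:schedule} (arbitrary schedules)}

On a round of type $(k,d)$ we have
\begin{equation}\label{eq:type}
M\le M\mu_{k-1}\le d<2M\mu_{k-1}\le\mu_k .
\end{equation}

For part 1, degrees are at most $d$ by construction, and $12\eta^2d=\frac{3M}{4d}\le1$. It remains to check (\ref{eq:batch}). Fix a batch. Orient each of its edges away from an endpoint whose agent attains the minimum $\mu_{k-1}$. That agent has $c_{k-1}\le d/M$, which can happen on at most $d/M$ of its rounds in a level-$(k-1)$ block. So the adjacency matrix $\bO$ of the oriented graph has row sums at most $d/M$ and column sums at most $d$. By the Schur test, $\|\bO\|\le d/\sqrt M$. Since $\bA=\bO+\bO^\top$, we get $\eta\|\bA\|\le\frac12$.

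For part 2, consider an agent that appears $c$ times in a level-$k$ block. If it creates any vertex of type $(k,d)$ there, then $c>d$ by (\ref{eq:type}). So it creates at most $\lceil c/d\rceil\le2c/d$ of them. The values $c$ sum to $2T$ over all agents and blocks.

For part 3, note that $\mu_0=1$, so an irregular round has $\mu_h<(2M)^h$. It is therefore among the first $(2M)^h$ appearances of one of its two agents. \qed

\subsection{Proof of Lemma~\ref{lem:iid} (i.i.d.\ schedules)}

Call an agent \emph{rare} if its probability of appearing in a round is less than $b^{3/2}/T$. In expectation, at most $p\,b^{3/2}$ rounds involve a rare agent.

Now fix a pair of agents that are not rare, and let $\pi$ be the smaller of their two probabilities. Let $k$ be the smallest nonnegative integer with $x:=\pi b^k\ge\sqrt b$. Then $k\ge1$ and $x<b^{3/2}$. Hence $b^k<T$ and $k\le h$. Put $\theta=2/\sqrt M$.

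Call a time $t$ \emph{early} if fewer than $\theta b^k$ rounds precede it in its level-$k$ block. Each of the at most $2T/b^k$ blocks has at most $2\theta b^k$ early times. So at most $4\theta T$ times are early.

Fix a time $t$ that is not early, and condition on the pair being played at $t$. For each of the two agents, $c_k$ is at least a binomial variable with mean at least $\theta x$. Chebyshev's inequality gives
\[\Pr[\mu_k<\theta x/2]\le\frac{8}{\theta x}\le\frac{8}{\theta\sqrt b}.\]
For the less frequent agent, $\E[c_{k-1}]\le1+x/b\le2x/\sqrt b$. Markov's inequality gives
\[\Pr\Bigl[\mu_{k-1}>\frac{\theta x}{4M}\Bigr]\le\frac{8M}{\theta\sqrt b}.\]
If neither event occurs, then $\mu_k\ge2M\mu_{k-1}$ and the round is not irregular. Averaged over $t$, the conditional probability of an irregular round is thus at most
\[4\theta+\frac{16M}{\theta\sqrt b}\le\frac{16}{\sqrt M},\]
where we used $b\ge M^4$. Averaging over the pair completes the proof. \qed

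\section{Lower bounds}

We prove Theorem~\ref{thm:lb}. The idea is that a mixture of cuts, or of rankings, can encode $\Omega(nk)$ independent bits in entries that differ by $\Omega(1/\sqrt k)$. An adaptive adversary can charge the learner for its distance from this mixture.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $k$ be the smallest odd integer with $k\ge16S/n$. Then $k\le18S/n\le n/2$. Form $\lfloor n/(2k)\rfloor$ disjoint groups, each with $k$ left teams and $k$ right teams. Let $Q$ be the set of left--right pairs that lie within a group. Then $|Q|\ge nk/4\ge4S$. The adversary draws $\xi\in\{\pm1\}^Q$ uniformly.

We first build the mixture. Give each right team $j$ an independent uniform sign $v_j$. Give each left team $i$ the sign $u_i$ of $\sum_j\xi_{ij}v_j$, where the sum is over its group. For fixed $\xi$ we have $\E u_i=\E v_j=0$ and $\E[u_iv_j]=\rho\,\xi_{ij}$ for $(i,j)\in Q$. Here $\rho=\frac1k\E|v_1+\cdots+v_k|\ge1/\sqrt{2k}$, by Khintchine's inequality.

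For max-cut, the cut given by the signs $-u_i$ and $v_j$ has $W(i,j)=u_iv_j$. For gambling, rank the teams in four tiers, from the top: right teams with $v_j=-1$, left teams with $u_i=1$, right teams with $v_j=1$, and left teams with $u_i=-1$. Then $W(i,j)=(1+u_i)(1+v_j)/4$. Unused teams are placed arbitrarily. In both problems the average $\bar\bW$ of these matrices satisfies
\[\bar W(i,j)=w_0+\theta\,\xi_{ij}\quad\text{on }Q,\]
where $w_0$ is a constant and $\theta\ge\rho/4$.

On each round the adversary presents a uniformly random pair from $Q$. After seeing $\hat y_t$, it sets $y_t$ to the upper endpoint of $J$ if $\bar W(i_t,j_t)>\hat y_t$, and to the lower endpoint otherwise. The losses are affine on $J$, so the best member of $\mW$ does at least as well as $\bar\bW$. Hence
\[\Regret\ge\frac12\sum_t\bigl|\hat y_t-\bar W(i_t,j_t)\bigr|.\]

Let $X$ be the learner's memory before round $t$. The pair $(i_t,j_t)$ is independent of $(\xi,X)$. By subadditivity of entropy,
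\[H(\xi_{i_tj_t}\mid X,i_t,j_t)\ge\frac{H(\xi\mid X)}{|Q|}\ge1-\frac{S}{|Q|}\ge\frac34 .\]
By Fano's inequality, the sign of $\hat y_t-w_0$ (with ties broken arbitrarily) differs from $\xi_{i_tj_t}$ with probability at least $1/5$. When it does, $|\hat y_t-\bar W(i_t,j_t)|\ge\theta$. So
\[\E[\Regret]\ge\frac{\theta T}{10}\ge\frac{T}{40\sqrt{2k}}\ge\frac{T}{240}\sqrt{n/S}.\]

The lower bound $\Omega(\sqrt{nT})$ holds even with unlimited memory \citep{HKS,KNS}. For the upper bound, divide time into epochs of $T_0=\min\{T,\lfloor S/(2\lceil\log_2n\rceil+1)\rfloor\}$ rounds. Store the pairs and outcomes of the current epoch, and compute each prediction by running the algorithm of Theorem~\ref{thm:det} on them. The regret is $\lceil T/T_0\rceil\cdot\tilde O(\sqrt{nT_0})=\tilde O(\sqrt{nT}+T\sqrt{n/S})$.
\end{proof}

\section{Implementation Details}\label{sec:impl}

Algorithm~\ref{alg:main} never touches an agent that is not playing. Each agent records the time of its last appearance and the creation time of each of its vertices. From these and $t$ it can tell which counters to reset and which vertices have expired.

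In online gambling and online max-cut the loss is affine on $J$. Taking $g_t$ to be its slope gives $\sigma_t\in\{-1,0,1\}$, and the ratings can then be stored exactly. In a sketch, store $\sqrt D\,(2/\eta)^rf_r(v)$ in place of $f_r(v)$. In the exact version omit the factor $\sqrt D$. The initial entries are integers, and step 5 of Algorithm~\ref{alg:game} becomes integer addition and subtraction.

As in the proof of Lemma~\ref{lem:sketch}, $\bF_r$ is entrywise bounded in magnitude by $(\eta\bA)^r$, where $\bA$ is now the adjacency matrix of the whole game. The row sums of $\bA$ are at most $d$, so the stored integers have magnitude at most $(2d)^R$. They take $O(L^2)$ bits each. The prediction is a rational number, computable in time polynomial in $b$, $L$ and the size of the two ratings.

\section{Conclusions}

Competing with the best ranking does not require a global computation. It can be done by a system of the same form as Elo, in which each team keeps a polylogarithmic record and exchanges information only with its opponents. The same holds for every class of matrices of polylogarithmic max-norm. The reason is that short time-ordered walks, which can be counted locally, control the spectrum well enough for prediction.

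Theorem~\ref{thm:main} has three limitations. First, on worst-case schedules it needs $n^{1+\delta}$ rounds, and we do not know whether polylogarithmic ratings can succeed after $\tilde O(n)$. Second, its dependence on $\epsilon$ is a large polynomial, far from the lower bound of Theorem~\ref{thm:lb}, and we make no claim that it is practical. Third, against an adaptive adversary the ratings must be kept private. Theorem~\ref{thm:det} needs no secrecy, but its ratings have size $\tilde O(n)$. Whether short public ratings suffice is open.

\begin{thebibliography}{99}

\bibitem[Abernethy(2010)]{Jake}
J.~Abernethy. Can we learn to gamble efficiently? In \emph{COLT}, 2010. Open problem.

\bibitem[Achlioptas(2003)]{Achlioptas}
D.~Achlioptas. Database-friendly random projections: Johnson--Lindenstrauss with binary coins. \emph{Journal of Computer and System Sciences}, 66(4):671--687, 2003.

\bibitem[Allen-Zhu and Li(2017)]{AL}
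Z.~Allen-Zhu and Y.~Li. Follow the compressed leader: Faster online learning of eigenvectors and faster MMWU. In \emph{ICML}, 2017.

\bibitem[Arora and Kale(2007)]{AK}
S.~Arora and S.~Kale. A combinatorial, primal-dual approach to semidefinite programs. In \emph{STOC}, 2007.

\bibitem[arXiv:2612.14446(2026)]{Oja26}
Linear regret for Oja's algorithm under oblivious rank-one rewards. Preprint arXiv:2612.14446, 2026.

\bibitem[arXiv:2612.21107(2026)]{PCA26}
Nearly optimal online PCA with linear memory. Preprint arXiv:2612.21107, 2026.

\bibitem[Awasthi et~al.(2015)]{ACLR}
P.~Awasthi, M.~Charikar, K.~A. Lai, and A.~Risteski. Label optimal regret bounds for online local learning. In \emph{COLT}, 2015.

\bibitem[Ben-Eliezer et~al.(2020)]{BJWY}
O.~Ben-Eliezer, R.~Jayaram, D.~P. Woodruff, and E.~Yogev. A framework for adversarially robust streaming algorithms. In \emph{PODS}, 2020.

\bibitem[Carmon et~al.(2019)]{CDST}
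Y.~Carmon, J.~C. Duchi, A.~Sidford, and K.~Tian. A rank-1 sketch for matrix multiplicative weights. In \emph{COLT}, 2019.

\bibitem[Christiano(2014)]{Christiano}
P.~Christiano. Online local learning via semidefinite programming. In \emph{STOC}, 2014.

\bibitem[Cutkosky and Orabona(2018)]{CO}
A.~Cutkosky and F.~Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In \emph{COLT}, 2018.

\bibitem[Foster et~al.(2018)]{FRS}
D.~J. Foster, A.~Rakhlin, and K.~Sridharan. Online learning: Sufficient statistics and the Burkholder method. In \emph{COLT}, 2018.

\bibitem[Garg et~al.(2018)]{GLSS}
A.~Garg, Y.~T. Lee, Z.~Song, and N.~Srivastava. A matrix expander Chernoff bound. In \emph{STOC}, 2018.

\bibitem[Hazan et~al.(2012)]{HKS}
E.~Hazan, S.~Kale, and S.~Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In \emph{COLT}, 2012. arXiv:1204.0136.

\bibitem[Kleinberg et~al.(2010)]{KNS}
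R.~Kleinberg, A.~Niculescu-Mizil, and Y.~Sharma. Regret bounds for sleeping experts and bandits. \emph{Machine Learning}, 80:245--272, 2010.

\bibitem[Moridomi et~al.(2017)]{MHT}
K.~Moridomi, K.~Hatano, and E.~Takimoto. Online linear optimization with the log-determinant regularizer. Preprint arXiv:1710.10002, 2017.

\bibitem[Olesker-Taylor and Zanetti(2024)]{OZ}
S.~Olesker-Taylor and L.~Zanetti. An analysis of Elo rating systems via Markov chains. Preprint arXiv:2406.05869, 2024.

\bibitem[Sutter et~al.(2017)]{SBT}
D.~Sutter, M.~Berta, and M.~Tomamichel. Multivariate trace inequalities. \emph{Communications in Mathematical Physics}, 352:37--58, 2017.

\bibitem[Tang et~al.(2025)]{TWJ}
S.~Tang, Y.~Wang, and C.~Jin. Is Elo rating reliable? A study under model misspecification. Preprint arXiv:2502.10985, 2025.

\bibitem[Valiant(1977)]{Valiant}
L.~G. Valiant. Graph-theoretic arguments in low-level complexity. In \emph{MFCS}, 1977.

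\end{thebibliography}

\end{document}
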